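# Beating One Half in One Sweep: Decentralized Dispatch to Knapsack-Constrained Workers That Arrive Online

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decentralized dispatch mechanisms such as $Crowd^2$ map tasks to workers in one sweep. Each worker is visited once and offers to serve a set of tasks that fits its capacity, and each platform keeps its best offer. The greedy sweep guarantees half of the optimal social welfare. We show that one half can be beaten. For one resource, with arbitrary rewards, demands and capacities and any worker order fixed in advance, a randomized polynomial-time sweep has ratio 0.5001 in expectation. One half can also be beaten for any fixed number of resources, if demands have boundedly many profiles or a small fixed overload is allowed. Some structure is necessary. For arbitrary constraints with at most $k$ tasks per worker, the best ratio is $1/2+k^{-\Theta(1)}$, so greedy is optimal when $k$ is unbounded. For one resource, the best ratio tends to $1-1/e$ as tasks become small, but is below 0.629 in general. The guarantees extend, with square-root regret, to unknown stochastic rewards and to platforms that join and leave at any time.**

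## I. Introduction

When several crowdsourcing platforms share a pool of workers, deciding who serves whom is a generalized assignment problem. A task's reward depends on the worker, and every worker has a knapsack constraint. $Crowd^2$ [1] and the offloading scheme of [2] solve this problem without a coordinator, using the algorithm of Cohen, Katzir and Raz [3]. Workers act once each, in turn, and pack the tasks that gain most by moving to them. This sweep suits a crowd, whose members appear in an order that nobody controls.

The sweep guarantees only half of the optimal welfare. That loss recurs in every time slot, however well the rewards have been learned, and [2] accordingly measures regret against half of the optimum. We ask whether the loss is inherent in visiting each worker once. There are three obstacles.

First, independent randomization does not help, even when each worker serves one task. That case is edge-weighted online matching with free disposal, where one half was beaten only in 2020, by correlating the choices of different arrivals [9].

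Second, a knapsack worker chooses a whole set. A correlation that helps one task in the set can hurt the others, and a set may contain any number of tasks.

Third, the greedy sweep uses the capacity constraint only through an optimization routine. We prove that no method valid for all constraints can beat one half, so an improvement must use the knapsack structure.

Existing results do not overcome these obstacles. Algorithms with ratio about $1-1/e$ revisit workers [4–6]. The analysis of [7] needs a uniformly random order, and online matching algorithms [9–12] choose one task per arrival.

In this paper we give, to our knowledge, the first sweep that beats one half for knapsack workers in arbitrary order (Theorem 1). Its core is a repacking lemma. Any $K$ feasible sets can be rearranged into $K+2$ packings so that each task occurring only once shares two slots with a partner. Either partner fits in either slot, so the slots can be decided by negatively correlated coins. Tasks that occur often need no such help, because they leave slack in the primal-dual analysis.

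We also determine how the answer depends on the constraints (Theorems 2 and 3) and carry the guarantee over to bandit dispatch (Theorem 4). Table I summarizes the ratios. The constant 0.5001 is not optimized, and we do not determine the exact ratio for knapsack workers.

**TABLE I. Ratios of one sweep in arbitrary order**

| Workers | Achievable | Upper bound |
|---|---|---|
| One task each (earlier work) | 0.6 [12] | $1-1/e$ [8] |
| One resource (earlier work) | $1/2$ [3] | $1-1/e$ [8] |
| One resource | **0.5001** | **0.629** |
| One resource, vanishing task sizes | $1-1/e-o(1)$ | $1-1/e$ |
| Any constraint, at most $k$ tasks | $1/2+\Omega(k^{-2})$ | $1/2+O(\sqrt{\log k/k})$ |
| Any constraint | $1/2$ (greedy) | $1/2$ |

## II. System Model

### A. Motivating Examples

**Ties.** A unit-capacity worker values two tasks equally, and a second worker can serve only the task that the first one took. Hence no deterministic sweep beats one half.

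**Bundles.** A worker of capacity 10 faces one task of demand 10 and ten tasks of demand 1. If every task is served with probability $1/2$, the ten small tasks must be served together. Their choices cannot be correlated separately with the past unless some service is given up.

### B. System Settings and Models

**Platforms and Workers.** Each platform $n\in\{1,\dots,N\}$ has one task. Worker $m\in\{1,\dots,M\}$ yields reward $u_{n,m}\ge0$ on it. Rewards are arbitrary, so the logarithmic fairness utility of [1] is included. Worker $m$ has a family $\mathcal F_m$ of feasible task sets, closed under taking subsets.

**Knapsack Workers.** A knapsack worker with $d$ resources has demand vectors $c_{n,m}\in\mathbb R_{\ge0}^d$ and a positive capacity vector $C_m$. A set $S$ is feasible if $\sum_{n\in S}c_{n,m}\le C_m$. The model of [1] has $d=1$ and worker-independent demands. A worker has *$P$ profiles* if each of its demand vectors is a scalar multiple of one of $P$ vectors. An example is $P$ analytics models run on videos of arbitrary sizes. If $d=1$, then $P=1$.

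**One Sweep.** Workers arrive in order. On arrival, worker $m$ reveals its rewards and constraint, and irrevocably makes offers to a set $S_m\in\mathcal F_m$. At the end, each platform sends its task to its best offer. The instance and its order are fixed before any random choice is made. All parties follow the protocol.

### C. Problem Formulation

The social welfare of a sweep is
$$W=\sum_n\max\{u_{n,m}:n\in S_m\},\tag{1}$$
where an empty maximum is zero. Let OPT be the largest possible value of (1). It is attained by disjoint sets $O_m\in\mathcal F_m$. An algorithm has *ratio* $\Gamma$ if $\mathbb E[W]\ge\Gamma\cdot\mathrm{OPT}$ on every instance.

## III. Decentralized Online Algorithm Design

Platforms submit bids, and the arriving worker computes a lottery over feasible sets. It turns the lottery into a random menu, whose open choices the platforms settle with private coins.

### A. Menus and Coins

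**Definition 1** (Menu). A *coin* is a triple $(n,X,Y)$, where $X$ and $Y$ are disjoint task sets and $n\in X$ is the *holder*. If the holder wins, $X$ receives offers. Otherwise $Y$ does. A *menu* consists of a set of *sure* tasks, which always receive offers, and some coins. No task appears twice in a menu, and every outcome must be feasible.

**Tossing a Coin.** Each platform keeps a private number, initially uniform on $[0,1]$. When it holds a coin, it draws a new number, wins if the new number is larger, and keeps the new number. Every coin is fair, but two consecutive losses have probability only $1/6$.

For a random menu, define
$$y_n=\Pr[n\text{ is sure}]+\tfrac12\Pr[n\text{ is on a coin}],\qquad z_n=\tfrac12\Pr[n\text{ holds a coin}].$$
Note that $z_n\le y_n$.

### B. One-Sweep Mapping

**Estimates.** Platform $n$ keeps two step functions of a reward level $w>0$, initially $q_n\equiv1$ and $h_n\equiv0$. The value $q_n(w)$ estimates the probability of having no offer worth at least $w$. The value $h_n(w)$ is the part of $q_n(w)$ in which the next held coin is favorably biased. After a worker with reward $u$ and menu probabilities $y,z$, they become
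$$\begin{aligned}
q'&=(1-y)q-zh/3, & h'&=(1-y)h+z(q-4h/3) && (w\le u),\\
q'&=q, & h'&=(1-2z)h && (w>u).
\end{aligned}\tag{2}$$

**Bids.** Fix $g=0.15$ and $\mu=0.97$. For parameters $\eta,\lambda>0$, put $\Gamma=1/2+\eta$ and $\tau=\eta+\lambda^2/(2g)$. Define
$$\varphi(q,h)=\min_{0\le t\le\lambda/g}L_t(q,h),\qquad L_t(q,h)=(\lambda-gt)h+\tfrac12gt^2q,\tag{3}$$
$$\alpha_n=\int_0^\infty\big[\Gamma(1-q_n(w))-\varphi(q_n(w),h_n(w))\big]\,dw.\tag{4}$$
Here $\alpha_n$ is the share of the estimated welfare credited to platform $n$. The term $\varphi$ is an advance to the workers, which the coin bias later repays. The platform bids $\Delta_n=\Gamma u_{n,m}-\alpha_n$ to worker $m$.

**Lottery.** The worker considers only positive bids. It finds a lottery over feasible sets whose marginals $x_n$ satisfy
$$\sum_{n\in O}\Delta_n(1-\mu x_n)\le(1+\varepsilon)\sum_n\Delta_nx_n(1-\mu x_n)\tag{5}$$
for every feasible set $O$ of positive bidders. This is approximate first-order optimality for $\sum_n\Delta_n(x_n-\mu x_n^2/2)$.

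**Definition 2** (Admissible Rule). Let $\lambda,\ell,\varepsilon\le0.01$ and $\tau\le0.001$. A rule that turns lotteries into random menus is *admissible* if, for every lottery and every $n$,
$$y_n=(1-\ell)x_n,\qquad z_n\le\lambda(1-y_n)/4,\tag{6}$$
$$\mu x_n^2+1.9\lambda z_n\ge(4\tau+\ell+\varepsilon)x_n.\tag{7}$$

Condition (7) asks each task to cover a small overhead, either by being likely or by holding coins.

**Algorithm 1: One-Sweep Mapping.** For each arriving worker $m$:

1. Each platform computes (4) and sends its bid.
2. The worker deterministically computes a lottery satisfying (5).
3. It draws a menu by an admissible rule, using fresh randomness.
4. The holders toss their coins, which determines $S_m$.
5. Each platform receives $(y_n,z_n)$ and applies (2).

The bids never depend on realized outcomes. The menus of different workers are therefore independent.

### C. Menus for Knapsack Workers

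Assign each task to one profile, and call the scalar that multiplies this profile its *size*.

**Algorithm 2: Repacking.** The input is one profile and $K$ feasible sets, viewed as bins.

1. Call a task *rare* if it has this profile and lies in exactly one bin. Number the rare tasks $1,2,\dots$ by nonincreasing size. If their number is odd, append a new dummy platform of size and reward zero.
2. Remove the rare tasks. Give each pair $\{2i-1,2i\}$ two *slots*, each with the size of task $2i-1$.
3. Put one slot where task $2i-1$ was and the other where task $2i-2$ was. For $i=1$, put the second slot in a new bin.
4. Call a pair *doubled* if both its slots are in one bin. Sort the bins by nonincreasing total slot size of their doubled pairs, and put another new bin in front.
5. Simultaneously move one slot of every doubled pair to the preceding bin.
6. Replace the two slots of each pair $\{n,n'\}$ by the coins $(n,\{n\},\{n'\})$ and $(n',\{n'\},\{n\})$. All other tasks stay in their bins as sure tasks.

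**Running Example.** Name tasks by their sizes. Take capacity 10 and bins $\{9,1\}$, $\{4,3,2\}$, $\{7\}$. The pairs are $\{9,7\}$, $\{4,3\}$ and $\{2,1\}$. The last pair is doubled in the second bin, so one of its slots moves. Writing $a|b$ for a slot, the five menus are $\{9|7\}$, $\{9|7\}$, $\{4|3,\ 2|1\}$, $\{4|3\}$ and $\{2|1\}$.

**Knapsack Rule.** With probability $(K+2)/(2K)$, draw $K$ independent sets from the lottery and a uniform profile, run Alg. 2, and output one of the $K+2$ bins uniformly. Otherwise draw one set and make all its tasks sure.

### D. Menus for Arbitrary Constraints

**Bundle Rule.** Suppose feasible sets have at most $k$ tasks, and fix a threshold $\delta$. Draw independent sets $A,A'$ from the lottery. Pad $A$ with blanks to $k$ positions and choose a position uniformly. If it contains a task $n\notin A'$ with $x_n\le\delta$, output the sure set $A\cap A'$ and the coin $(n,A\setminus A',A'\setminus A)$. Otherwise output $A$ or $A'$ as a sure set, with equal probability.

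## IV. Performance Analysis

Lemmas 1–4 analyze the algorithm. The main result is **Theorem 1**.

**Lemma 1** (Repacking). *Alg. 2 outputs $K+2$ menus. Each rare task is on exactly two coins and holds one of them. Every other task is sure as many times as it occurred in the input.*

*Proof.* See Appendix A. □

A *clash* for $(n,w)$ is a pair of coins that have the same holder, come from workers with $u_{n,m}\ge w$, and contain $n$ on opposite sides.

**Lemma 2** (Valid Estimates). *At all times, $0\le h_n\le\min\{q_n,1-q_n\}$. The probability that $n$ has no offer worth at least $w$ and $(n,w)$ has no clash is at most $q_n(w)$.*

*Proof.* See Appendix B, by conditioning on the menus. □

**Lemma 3** (Gain Splitting). *Under an admissible rule, the update for worker $m$ increases $\alpha_n$ by at least $\mu x_n\Delta_n\ge0$. Let $\beta_{n,m}$ be the increase in $\int(1-q_n)$ minus the increase in $\alpha_n$. Then*
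$$\beta_{n,m}\ge(1+\varepsilon)\Delta_nx_n(1-\mu x_n).$$

*Proof.* See Appendix C, level by level. □

**Lemma 4** (Estimated Welfare). *Under an admissible rule, Alg. 1 ends with $\sum_n\int_0^\infty(1-q_n)\ge\Gamma\cdot\mathrm{OPT}$. Step 2 needs $O(\varepsilon^{-2})$ calls to a $(1+\varepsilon/3)$-approximation for the maximum-weight feasible set.*

*Proof.* See Appendix D, from Lemma 3. □

**Theorem 1** (Beating One Half). *Alg. 1 with the knapsack rule and suitable parameters has the following guarantees.*

1. *For one resource and arbitrary demands, it has ratio $0.5001$.*
2. *For $d$ resources and at most $P$ profiles per worker, it has ratio $1/2+10^{-4}/P^2$.*
3. *For $d$ resources and arbitrary demands, suppose capacities may be exceeded by a factor $1+\xi$. After rounding the demands, part 2 holds with $P=(\lceil d/\xi\rceil+1)^d$, against the optimum for the original capacities.*

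*The running time is polynomial for fixed $d$, $P$ and $\xi$.*

*Proof.* See Appendix E, combining Lemmas 1, 2 and 4. □

**Theorem 2** (Arbitrary Constraints). *Let $k\ge70$. For arbitrary families whose sets have at most $k$ tasks, the best ratio $\Gamma_k$ satisfies*
$$\frac12+\frac1{1000k^2}\ \le\ \Gamma_k\ \le\ \frac12\Big(1+\frac1k\Big)\Big(1+\sqrt{\frac{\ln k}{2k}}\Big).$$
*The algorithm uses $O(k^4)$ optimization calls per worker. The upper bound holds with unlimited computation, and also for knapsack workers with $k\lceil\log_2k\rceil$ resources and no overload.*

*Proof.* See Appendix F. □

**Theorem 3** (Small and Large Tasks).

1. *Suppose every demand is at most a fraction $\sigma\le1/2$ of the capacity in each of $d$ resources. Then ratio $1-1/e-O(\sqrt{\sigma\log(d/\sigma)})$ is achievable, and no algorithm exceeds $1-1/e$.*
2. *For unrestricted sizes, no algorithm has ratio $0.629$, even with one resource and worker-independent demands.*

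*Proof.* See Appendix G. □

**Theorem 4** (Regret with Flexibility). *Consider $T$ slots whose platforms, workers and worker orders are arbitrary but fixed in advance. Platform $n$ is present in $T_n$ slots. Each dispatch of $n$ to $m$ reveals an independent reward in $[0,1]$ with unknown mean $u_{n,m}$. Any sweep of ratio $\Gamma$, run in each slot on upper confidence bounds, earns rewards $W_t$ with*
$$\sum_t\big(\Gamma\cdot\mathrm{OPT}_t-\mathbb E[W_t]\big)\le O\Big(1+\sum_n\sqrt{MT_n\log(2NMT)}\Big).$$

*Proof.* See Appendix H, via Hoeffding's inequality. □

**Remarks.** Theorem 1 places no bound on the number of tasks a worker serves, which Theorem 2 shows to be impossible for general constraints. Theorem 2 also shows that, without overload, the advantage over one half is $O(\log d/\sqrt d)$ for $d$ resources. In Alg. 1, platforms talk only to the current worker and exchange $O(d)$ numbers with it. Theorem 4 and the algorithm in Theorem 3 use standard techniques.

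## V. Related Work

### A. Dispatch and Generalized Assignment

The mechanisms in [1, 2] combine reward learning with the sweep of [3]. Offline, Fleischer *et al.* [4] obtained ratio $1-1/e-\varepsilon$, Feige and Vondrák [5] slightly exceeded $1-1/e$, and Ganz Rozenman *et al.* [6] gave an algorithm based on repeated swaps. In a uniformly random order, greedy has ratio at least 0.5096 [7].

None of these improvements applies to one visit in arbitrary order. Treating likely and unlikely tasks separately is in the spirit of [5]. Letting a task use the place of a larger one is a classical rounding idea [18].

### B. Online Matching with Free Disposal

Fahrbach *et al.* [9] introduced online correlated selection and reached 0.5086. The ratio was raised to 0.519 [10], 0.5368 [11] and recently 0.6 [12].

These ratios are larger than ours, but each arrival takes a single task. We borrow several ideas from this line. Our coins are a simple form of correlated selection in which one endpoint is consulted, as in [10]. Sampling candidates from a fractional solution appears in [11]. Accounting by reward levels, with advance payments, follows [9, 14].

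### C. Other Online Allocation Models

In online generalized assignment [13] and AdWords [16], the items arrive and the capacitated agents wait. Our model reverses these roles. A separation from $1-1/e$ is known for AdWords [17], while [12] reports none for edge-weighted matching.

Kapralov *et al.* [15] showed that one half is optimal for efficient online submodular welfare algorithms unless NP = RP. Our upper bounds are unconditional, and they adapt the triangular instance of [8].

## VI. Conclusion

One half is the best ratio of a single sweep under general constraints, but knapsack workers allow more. Two questions remain open. One is the exact ratio for one resource, which lies between 0.5001 and 0.629. The other is whether one half can be beaten for every fixed $d\ge2$ with arbitrary demands and no overload.

## Appendix

### A. Proof of Lemma 1

All moved objects have the same profile, so it suffices to compare sizes. In step 3, each slot replaces a task of at least its size, or sits alone in a new bin. No place is used twice, so all bins are feasible.

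In step 5, each existing bin gives away at least as much as it receives, by the sorting. The front bin receives part of a feasible bin. Thus all $K+2$ bins remain feasible.

The two slots of every pair now lie in different bins, and rare tasks occur nowhere else. Hence no task appears twice in a bin. Either member of a pair fits in its slot, so every outcome is feasible. The counts follow from step 6. □

### B. Proof of Lemma 2

Fix $n$, $w$ and all menus. Coins with different holders are independent. For one holder, runs of consecutive coins separated by at least one other coin use disjoint random numbers, so they are independent too. A run of $j$ coins consists entirely of losses with probability
$$\frac1{(j+1)!}\le\frac12\Big(\frac13\Big)^{j-1}\le2^{-j},\tag{8}$$
and the same holds for wins.

Let $Q$ be a product with one factor for each worker with $u_{n,m}\ge w$. The factor is

- $0$ if $n$ is sure;
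- $1/3$ if $n$ holds a coin and its previous held coin was worth at least $w$ to it;
- $1/2$ if $n$ is otherwise on a coin;
- $1$ if $n$ is absent.

Without a clash, $n$ misses all these offers only if each holder wins all, or loses all, of the relevant coins, as dictated by the side that $n$ is on. By (8), this has probability at most $Q$.

Now average over the menus. Let $q=\mathbb E[Q]$, and let $h$ be the expectation of $Q$ times the indicator that $n$'s last held coin was worth at least $w$. We check that they obey (2). The next menu is independent of the earlier ones.

If $w\le u$, the event that $n$ holds a coin contributes
$$2z\big((q-h)/2+h/3\big)=zq-zh/3$$
to both $q'$ and $h'$. The other events contribute $(1-y-z)q$ and $(1-y-z)h$, respectively. If $w>u$, then $Q$ is unchanged and the indicator is cleared with probability $2z$. This proves (2), and also $0\le h\le q$.

Finally, $q+h\le1$ is preserved. This is clear for $w>u$. For $w\le u$, we have $q'+h'\le(1-y)(q+h)+zq\le1$. □

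### C. Proof of Lemma 3

If $\Delta_n\le0$, then $x_n=0$ and nothing changes. Assume $\Delta_n>0$ and drop subscripts. Taking $t=0$ and $t=\lambda/g$ in (3) gives
$$0\le\varphi\le\min\{\lambda h,\ \lambda^2q/(2g)\}.$$
At each level, put
$$a=\Gamma(1-q)-\varphi,\qquad r=\Gamma-a=\Gamma q+\varphi,\qquad b=q-r.$$
Then $q/2\le r\le(1/2+\tau)q$, and so $b\ge(1-4\tau)r$. Since $h\le1-q$, we also have $a\ge(1/2-\lambda)h\ge4\varphi\ge0$.

The increase in $\alpha$ is $\int(r-r')$, and $\beta=\int(b-b')$. Moreover,
$$\Delta=\int_0^ur-\int_u^\infty a.\tag{9}$$

**Levels $w\le u$.** Let $D=\varphi'-(1-y)\varphi$. By (2),
$$r-r'=yr+\Gamma zh/3-D,\qquad b-b'=yb+(1-\Gamma)zh/3+D.\tag{10}$$
For every $t$, linearity gives
$$L_t(q',h')-(1-y)L_t(q,h)=z\big[(\lambda-gt)(q-4h/3)-gt^2h/6\big].\tag{11}$$

If $t$ attains the minimum at $(q,h)$, then (11) is an upper bound on $D$. Thus $D\le\lambda zq\le2\lambda yr$, and
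$$r-r'\ge(1-2\lambda)yr\ge\mu xr,\tag{12}$$
because $(1-2\lambda)(1-\ell)\ge0.97$.

Next take the minimizer at $(q',h')$, namely $t=\min\{\lambda/g,h'/q'\}$, or $t=0$ if $q'=0$. Now (11) is a lower bound on $D$. Using $\lambda-gt\le\lambda$ and $gt^2/2\le\lambda^2/(2g)$ in (10),
$$b-b'\ge yb+z\Big[(\lambda-gt)q+\frac{1/2-\tau-4\lambda}{3}h\Big]\ge yb+z\big[\lambda q-g(tq-h)\big].$$
From $tq'\le h'$, $t\le4$ and (2), we obtain $(1-y)(tq-h)\le zq$. If $z>0$, then (6) gives $y<1$ and $tq-h\le\lambda q/4$. The last bracket is then at least $0.9625\lambda q\ge1.9\lambda r$. So in all cases
$$b-b'\ge\kappa r,\qquad\text{where }\kappa=(1-4\tau)y+1.9\lambda z.\tag{13}$$

**Levels $w>u$.** Here $(1-2z)\varphi\le\varphi'\le\varphi$. Hence $r-r'\ge0$, and
$$b-b'=\varphi'-\varphi\ge-2z\varphi\ge-ya/2\ge-\kappa a.\tag{14}$$

**Conclusion.** By (9) and (12), $\alpha$ increases by at least $\mu x\Delta$. By (9), (13) and (14), $\beta\ge\kappa\Delta$. Finally, (6) and (7) give
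$$\kappa\ge(1-4\tau-\ell)x+1.9\lambda z\ge(1+\varepsilon)x-\mu x^2\ge(1+\varepsilon)x(1-\mu x).\qquad\square$$

### D. Proof of Lemma 4

Let $\beta_m=\sum_n\beta_{n,m}$, and let $O_m^+$ be the positive bidders in $O_m$. By Lemma 3 and (5),
$$\beta_m\ge\sum_{n\in O_m^+}\Delta_n(1-\mu x_n).$$
After the update, each $n\in O_m^+$ has $\alpha_n\ge\Gamma u_{n,m}-\Delta_n(1-\mu x_n)$. The other members of $O_m$ already have $\alpha_n\ge\Gamma u_{n,m}$. The $\alpha_n$ start at zero and never decrease, so at the end
$$\beta_m+\sum_{n\in O_m}\alpha_n\ge\Gamma\sum_{n\in O_m}u_{n,m}.$$
Sum over the disjoint sets $O_m$ and use $\sum_n\int(1-q_n)=\sum_n\alpha_n+\sum_m\beta_m$. This proves the first claim.

For step 2, we use the Frank–Wolfe method, starting from the empty set. Let $V$ be the largest total bid of a feasible set. On lotteries, $F(x)=\sum_n\Delta_n(x_n-\mu x_n^2/2)$ lies in $[0,V]$.

Call the approximation with weights $G_n=\Delta_n(1-\mu x_n)\ge0.03\Delta_n$, obtaining a set $S$. If $G(S)\le(1+\varepsilon/3)\,G\cdot x$, then (5) holds and we stop. Otherwise $G(S)-G\cdot x=\Omega(\varepsilon V)$. Since $\sum_n\Delta_n(\mathbf 1_S-x)_n^2\le2V$, mixing $S$ into the lottery with weight $\theta$ raises $F$ by at least $\theta\,\Omega(\varepsilon V)-\theta^2V$. A suitable $\theta=\Theta(\varepsilon)$ gains $\Omega(\varepsilon^2V)$, so there are $O(\varepsilon^{-2})$ iterations. □

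### E. Proof of Theorem 1

Part 1 is the case $P=1$ of part 2. For part 2, pad with unused profiles so that there are exactly $P$. Set
$$K=800P^2,\qquad \ell=1/K,\qquad \lambda=0.007/P,\qquad \eta=\varepsilon=10^{-4}/P^2.$$
Then $\tau<0.000264/P^2$ and $4\tau+\ell+\varepsilon<0.00241/P^2$.

Task $n$ occurs $Kx_n$ times in the $K$ sets on average. It is rare with probability $Kx_n(1-x_n)^{K-1}/P$. Each output bin is chosen with overall probability $1/(2K)$, so Lemma 1 gives
$$y_n=(1-1/K)x_n,\qquad z_n=\frac{x_n(1-x_n)^{K-1}}{4P}.$$
Condition (6) follows from $x(1-x)^{K-2}\le1/(K-1)\le0.007$.

For (7), the tangent at $x=1/K$ to the convex function $(1-x)^{K-1}$ gives
$$(1-x)^{K-1}\ge(1-1/K)^{K-1}(2-Kx)^+\ge(2-Kx)^+/e.$$
Also $1.9\lambda/(4Pe)>0.00122/P^2>\mu/K$. Therefore, for $x_n>0$,
$$\mu x_n+1.9\lambda z_n/x_n\ge\mu x_n+\mu(2/K-x_n)^+\ge2\mu/K=0.002425/P^2.$$
So the rule is admissible.

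A task that does not hold its coin is always on side $Y$, so clashes never occur. Lemmas 2 and 4 give
$$\mathbb E[W]\ge\sum_n\int_0^\infty(1-q_n)\ge\Gamma\cdot\mathrm{OPT}.$$

The knapsack problem with a fixed number of resources has a deterministic polynomial-time approximation scheme [19]. Each step function has at most $M+1$ pieces. Hence the running time is polynomial.

For part 3, scale the capacities to 1 and let $J=\lceil d/\xi\rceil$. Round each coordinate of a nonzero demand $c$ up to a multiple of $\|c\|_\infty/J$. This leaves at most $(J+1)^d$ profiles. A feasible set has $\sum\|c\|_\infty\le d$, so its load grows by at most $\xi$ in each resource. Apply part 2 to the rounded demands with capacities $1+\xi$. □

### F. Proof of Theorem 2

**Lower Bound.** Use the bundle rule with
$$\ell=0,\quad\lambda=1/(30k),\quad\delta=\lambda/k,\quad\eta=0.003/k^2,\quad\varepsilon=0.004/k^2.$$
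Then $y_n=x_n$. Also $z_n=x_n(1-x_n)/(2k)$ if $x_n\le\delta$, and $z_n=0$ otherwise, so (6) holds. In both cases, for $x_n>0$,
$$\mu x_n+1.9\lambda z_n/x_n\ge0.95\lambda/k>0.0316/k^2>4\tau+\varepsilon.$$
Thus the rule is admissible, and it remains to bound the effect of clashes.

Fix $(n,w)$. Consider only workers with $u_{n,m}\ge w$, and write $x_m$ for the marginal of $n$ at worker $m$. For $j\ne m$, the probability that $n$ is on side $X$ at $j$ and on side $Y$ at $m$, with the same holder, is at most $x_jx_m\delta/k$. Indeed, at $m$ we need $n\in A'$, and independently the chosen position of $A$ must contain a specified task of marginal at most $\delta$.

Among the other coins containing $n$, we can keep at least half so that no two are consecutive for one holder. The kept coins are independent and fair. So, given the menus, $n$ misses all offers with probability at most $\prod_{i\ne j,m}f_i$, where $f_i$ is $0$, $2^{-1/2}$ or $1$ according as $n$ is sure, on a coin or absent at worker $i$. We have $\mathbb E[f_i]\le1-x_i/2$.

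Hence the probability of a clash and no offer is at most
$$\frac\delta k\sum_{j\ne m}x_jx_m\prod_{i\ne j,m}(1-x_i/2)\le\frac{8\delta}k\Big(1-\prod_i(1-x_i)\Big)\le\frac{8\delta}k(1-q_n(w)).$$
The first inequality holds because the sum is 8 times the probability that exactly two of some independent events with probabilities $x_i/2$ occur. The second follows from (2).

By Lemmas 2 and 4, the ratio is at least
$$\Gamma(1-8\delta/k)\ge\tfrac12+0.003/k^2-0.14/k^3\ge\tfrac12+0.001/k^2.$$

**Upper Bound.** Start with a pool of $k^2$ tasks of reward 1. For $j=k,k-1,\dots,1$, partition the pool uniformly into $j$ bundles of size $k$. The next worker may serve any subset of one bundle. Then a uniformly random bundle leaves the pool. Serving the departing bundles gives $\mathrm{OPT}=k^2$.

Let $p_j$ be the expected fraction of the pool without an offer when $j$ bundles remain. Let $k\gamma_j$ be the expected gain of that worker. Put $\nu=\sqrt{\ln k/(2k)}$.

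Each bundle is a uniform sample of the pool. Hoeffding's moment bound for sampling without replacement [20], applied to the maximum over the bundles, gives $\gamma_j\le p_j+\nu$. A uniform departure preserves the expected fraction, so $p_{j-1}=p_j-\gamma_j/j$.

We claim that $\sum_{i\le j}\gamma_i\le(j+1)(p_j+\nu)/2$. This holds for $j=1$. Inductively, the sum is at most
$$\gamma_j+\frac j2\Big(p_j+\nu-\frac{\gamma_j}j\Big)=\frac{\gamma_j}2+\frac j2(p_j+\nu)\le\frac{j+1}2(p_j+\nu).$$
Taking $j=k$ and $p_k=1$ gives the stated bound on average, and hence on some fixed instance.

To express the constraint by resources, label the bundles in binary and number the tasks in each bundle from 1 to $k$. Create a unit-capacity resource for every bit position and every $i\le k$. The $i$th task of each bundle with that bit 0 uses 1 unit. Every task of a bundle with that bit 1 uses $1/k$, and other tasks use nothing. Each bundle is feasible, while two tasks from different bundles overload some resource. Departed tasks have reward zero. □

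### G. Proof of Theorem 3

**Small Tasks.** We use fractional free-disposal allocation [13, 14] with independent proposals. Each platform has a virtual reward $Z_n$, initially zero, and we write $p_n(w)=\Pr[Z_n\ge w]$.

Given $x_n\in[0,1]$, the platform *proposes* if $Z_n$ lies in the lowest $x_n$-quantile of its distribution, breaking ties privately at random. On proposing, it sets $Z_n\leftarrow\max\{Z_n,u_{n,m}\}$. Thus $p_n'=\min\{1,p_n+x_n\}$ on levels $w\le u_{n,m}$.

For this proof, let $\alpha_n=\int(e^{p_n}-1)/e$. Let $f_n(x_n)$ be the increase in $\int p_n-\alpha_n$. It is concave and vanishes at zero, and its derivative satisfies
$$f_n'(x_n)=\int_0^{u_{n,m}}(1-e^{p_n'-1})\ge(1-1/e)u_{n,m}-\alpha_n^{\rm new}.$$
The worker maximizes $\beta_m=\sum_nf_n(x_n)$ over $x\in[0,1]^N$ with $\sum_nx_nc_{n,m}\le C_m$. Concavity and optimality give
$$\beta_m\ge\sum_nx_nf_n'(x_n)\ge\sum_{n\in O_m}f_n'(x_n).$$
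Summing as in Appendix D yields $\sum_n\mathbb E[Z_n]\ge(1-1/e)\mathrm{OPT}$.

Let $\theta$ be a large constant times $\sqrt{\sigma\log(d/\sigma)}$. We may assume $\theta<1$. Keep each proposal independently with probability $1-\theta$. The worker makes offers to all kept proposals if they fit, and to none otherwise. Virtual rewards ignore this step, so the platforms are independent.

Condition on all the randomness of platform $n$. In each resource, the others' normalized load is a sum of independent terms of size at most $\sigma$, with mean at most $1-\theta$. By Chernoff and union bounds, some such load exceeds $1-\sigma$ with probability at most $\sigma$. Hence $n$'s best proposal becomes an offer with probability at least $(1-\theta)(1-\sigma)$, which proves the guarantee.

The upper bound is the argument of [8]. Take $L$ blocks of $\lceil1/\sigma\rceil$ unit tasks, and $L$ workers whose capacity equals the block size. Each worker values the remaining blocks, and a uniform block leaves after each worker. The $t$th departing block has an expected served fraction of at most $\min\{1,\sum_{s\le t}1/(L-s+1)\}$. The average of these bounds tends to $1-1/e$.

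**Large Tasks.** Let $R$ be a large multiple of 3 and let $L=7R/3$. Take a pool of $L$ small tasks of demand 1, and one large task of demand $R$. Put
$$v=R\Big(1-\sum_{j=R+1}^L1/j\Big)>0.$$
The workers arrive in three stages.

1. For $j=L,\dots,R+1$, a worker of capacity 1 values each of the $j$ pool tasks at 1. Then a uniform task leaves the pool.
2. A worker of capacity $R$ values each remaining pool task at 1 and the large task at $v$.
3. A last worker of capacity $R$ has those values either only for the pool or only for the large task, with equal probability.

Always $\mathrm{OPT}=L+v$.

Let $I_j=1$ if the first-stage worker facing $j$ tasks gains nothing, and $I_j=0$ otherwise. Put $I=\sum_jI_j$. That worker lowers the fraction of the pool without an offer by $(1-I_j)/j$. The following departure changes the fraction by a martingale difference of size at most $1/(j-1)$. The sum $\Xi$ of these differences satisfies $\mathbb E|\Xi|\le\sqrt{2/R}$.

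So the number of pool tasks without an offer after stage 1 is
$$U=v+R\sum_jI_j/j+R\,\Xi\le v+I+R|\Xi|.$$
The second-stage worker cannot combine the large task with a small one. The last two workers therefore gain, in expectation, at most
$$\max\{v+U/2,\ U+v/2\}\le3v/2+(U-v)^+.$$
Stage 1 gains $L-R-I$, so $\mathbb E[W]\le L-R+3v/2+\sqrt{2R}$. As $R\to\infty$, we have $v/R\to s=1-\ln(7/3)$. The ratio is thus at most
$$\frac{4/3+3s/2}{7/3+s}<0.6285.\qquad\square$$

### H. Proof of Theorem 4

We use the optimism argument of [21]. Let $\Lambda=\ln(2NMT)$. After $s\ge1$ observations of a pair, its index is the empirical mean plus $\sqrt{\Lambda/s}$, capped at 1. With no observations, the index is 1.

By Hoeffding's inequality [20] and a union bound, with probability at least $1-1/(NT)$ every index with $s\ge1$ lies in $[u_{n,m},u_{n,m}+2\sqrt{\Lambda/s}]$. The complementary event contributes $O(1)$ to the regret.

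Given the past, the indices of a slot are fixed. The expected index value of the dispatch is therefore at least $\Gamma$ times the optimum under the indices. On the good event, that optimum is at least $\mathrm{OPT}_t$.

It remains to sum the overestimates. If platform $n$ uses worker $m$ a total of $s_m$ times, then $\sum_ms_m\le T_n$. Its overestimates sum to at most
$$\min\{M,T_n\}+4\sum_m\sqrt{\Lambda s_m}=O(\sqrt{\Lambda MT_n}).$$
Summing over $n$ completes the proof. □
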